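# Staircasing under white noise for the two-dimensional discrete total variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study total variation denoising of an $N\times N$ image corrupted by Gaussian white noise, with forward differences, periodic boundary conditions and a quadratic data fidelity term. The norm applied to the gradient is arbitrary, and the clean image is any image of total variation $O(N)$. Suppose that the weight $\lambda$ of the total variation tends to infinity, with $\log\lambda=o((\log N)^{1/4})$. We prove that, with high probability, $o(N^2)$ pixels carry all but an arbitrarily small part of the variation of the solution. For the $l^1$ norm, the gradient is exactly zero outside $o(N^2)$ pixels. The same conclusions hold for the projection of pure noise onto a total variation ball of radius $o(N^2)$. This gives a two-dimensional staircasing theorem of the kind left open by Malgouyres.

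For the Euclidean norm, we also locate the point where staircasing stops. Consider a noisy ramp of slope of order $1/N$ whose level lines avoid the three directions of the stencil, and let $\lambda=N^\beta$ with $0<\beta\le1$. The variation concentrates on $o(N^2)$ pixels if $\beta<3/5$, whereas the gradient of the ramp is recovered if $\beta>3/5$.

*Key words:* total variation, staircasing, rank, white noise, minimax matching

## 1 Introduction

The object of this paper is the discrete total variation

$$TV(u)=\sum_x g(\nabla u(x)),\qquad \nabla u(x)=\big(u(x+e_1)-u(x),\,u(x+e_2)-u(x)\big),$$

where $x$ runs over the periodic grid $(\mathbb Z/N\mathbb Z)^2$ and $g$ is a norm on $\mathbb R^2$. Images restored with this energy [2] are observed to consist of flat zones separated by edges, even where the clean image has no edge. This is called staircasing.

In [1], Malgouyres takes $g$ polygonal, so that the level sets of $TV$ are polyhedra. He calls *rank* of $u$ the codimension of the face containing $u$, and explains why a regularized random datum is likely to have a large rank. In dimension one, a large rank means staircasing. In dimension two, his bounds only show that $\#I_1+2\#I_2$ is large. Here $I_2$ is the set of pixels where $\nabla u=0$, and $I_1$ is the set of the other pixels at which $g$ is not differentiable at $\nabla u$. He leaves open the proof that staircasing itself is very likely in dimension two.

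We prove such a statement for large grids. To measure staircasing, we set, for $0\le\varepsilon<1$,

$$\mathcal N_\varepsilon(u)=\min\Big\{\#B:\ \sum_{x\notin B}g(\nabla u(x))\le\varepsilon\,TV(u)\Big\}.$$

Thus $\mathcal N_0(u)=N^2-\#I_2$. A ramp has $\mathcal N_\varepsilon\approx(1-\varepsilon)N^2$, while a staircase has $\mathcal N_\varepsilon=o(N^2)$.

For most norms, including the Euclidean one, the discrete energy has no coarea formula. We therefore work with the dual field, whose divergence is almost the noise. Over $n$ dyadic scales, any field with this divergence must reach the size $n^{3/4}$, but there is one which is much smaller outside a sparse set. Comparing the two shows that the sparse set carries a fixed part of the variation. We then repeat the argument at finer scales.

The remaining sections have the following content.

- Section 2 states the three theorems and compares them with earlier work.
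- Section 3 gives upper and lower bounds for fields whose divergence is a white noise, uniformly over area-preserving changes of coordinates.
- Section 4 turns these bounds into a concentration property of the variation and proves the theorems. The rank is used there to obtain exactly flat pixels.

## 2 Staircasing likelihood estimates

Throughout, $\xi$ has independent standard Gaussian coordinates. Other noise levels follow by scaling. Given a clean image $f$, we first consider

$$(P_\lambda):\qquad\text{Minimize }\ \tfrac12\|u-f-\xi\|_2^2+\lambda\,TV(u).$$

**Theorem 1** *Let $g$ be any norm, $f$ any image and $\lambda\ge2$. Set*

$$H=\min\{\lambda,\ \log N,\ \log(2+N^2/TV(f))\}.$$

*There is a constant $C$, depending only on $g$, such that the solution $u$ to $(P_\lambda)$ satisfies, for all $\varepsilon\in(0,1)$,*

$$\mathbb E\,\mathcal N_\varepsilon(u)\le C\varepsilon^{-C}\,\frac{(\log\lambda)^4}{H}\,N^2. \tag{1}$$

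*If $g$ is the $l^1$ norm, then moreover*

$$\mathbb E\,\mathcal N_0(u)\le C\,\frac{(\log\lambda)^4}{H}\,N^2. \tag{2}$$

The pixel averages of a function of bounded variation satisfy $TV(f)=O(N)$. For the usual statistical tuning $\lambda\asymp\log N$ (see [9]), the proportion of pixels in (1) and (2) is then $O((\log\log N)^4/\log N)$.

The next theorem concerns the problem of [1], with a Euclidean data fidelity term:

$$(P):\qquad\text{Minimize }\ \|u-u_0\|_2\quad\text{under the constraint } TV(u)\le\tau .$$

**Theorem 2** *Let $g$ be any norm. Let $u_0$ be either $\xi$ or uniformly distributed in the Euclidean ball of radius $N$. Let $\tau>0$ and assume that $H=\min\{\log N,\log(2+N^2/\tau)\}\ge2$. Then the solution to $(P)$ satisfies (1), and (2) if $g$ is the $l^1$ norm, with $\log H$ in place of $\log\lambda$.*

The bound is uniform as $\tau\to0$, which is the limit studied in [1].

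Some upper bound on $\lambda$ is to be expected, as the third theorem shows. We call a unit vector $\omega$ *oblique* if $\omega_1\omega_2(\omega_1-\omega_2)\neq0$. For a ramp $f$, problem $(P_\lambda)$ is posed over the images $u$ such that $u-f$ is periodic.

**Theorem 3** *Let $g$ be the Euclidean norm. Fix an oblique $\omega$, $\alpha_0>0$ and $\beta\in(0,1]$. Let $f(x)=\alpha\,\omega\cdot x$ with $\alpha=\alpha_0/N$, and let $\lambda=N^\beta$. For every $\varepsilon\in(0,1)$, the following limits hold in probability as $N\to\infty$.*

1. *If $\beta<3/5$, then $\mathcal N_\varepsilon(u)/N^2\to0$.*
2. *If $\beta>3/5$, then $\sum_x|\nabla u-\alpha\omega|/(\alpha N^2)\to0$, and hence $\mathcal N_\varepsilon(u)/N^2\to1-\varepsilon$.*

Earlier results on staircasing are of a different nature. Nikolova [3,4] proves that flat zones are stable under perturbations of the datum, so that they occur with positive probability. Ring [5] treats dimension one. In the continuous model, Jalalzai [6] finds flat zones at extrema, and Chambolle, Duval, Peyré and Poon [7] locate flat zones when the noise is small in $L^2$. Representer theorems [8] give piecewise constant solutions to continuous problems with finitely many measurements. For the discrete model with white noise, Hütter and Rigollet [9] bound the risk, and Zhang [10] bounds the pixelwise error for the $l^1$ norm and images which are constant on rectangles. None of these results shows that the variation concentrates on a vanishing proportion of the pixels.

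It is also known that the Euclidean forward difference scheme blurs oblique edges (see [11]). Theorem 3 determines when this blur prevails over the noise.

## 3 Fields whose divergence is a white noise

The exponents in this section come from the matching problem. The typical size $n^{1/2}$ is that of Ajtai, Komlós and Tusnády [12]. The maximal size $n^{3/4}$ is due to Leighton and Shor [13] for the upper bound and to Shor [14] for the lower bound.

We use the Gaussian form of the upper bound, essentially contained in [15] and stated in [16, Proposition 2.2 and (11)]. If $X$ is a $b\times b$ array of independent standard Gaussians and $\partial S$ is the edge boundary of $S$ in $\mathbb Z^2$, then

$$\mathbb P\Big(\max_{S\ne\emptyset}\frac{|\sum_SX|}{\#\partial S}>C(\log b)^{3/4}+t\Big)\le2e^{-t^2/2}. \tag{3}$$

A version of (3) for stretchings along the axes appears in [10], and a related anisotropic scaling in [17]. We need stretchings in all directions, together with information on where the field is large.

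### 3.1 Changes of coordinates

We write $\lesssim$ for an inequality up to a constant depending only on $g$ or, for the ramp, on $\omega,\alpha_0,\beta$. Functions on $\mathbb Z^2$ are extended as constants on the pixels $x+[-\frac12,\frac12)^2$. Sums and cardinalities refer to lattice points. We write $\nabla^*$ for the adjoint of $\nabla$, and

$$\operatorname{curl}\psi(x)=\big(\psi(x)-\psi(x-e_2),\ \psi(x-e_1)-\psi(x)\big),$$

so that $\nabla^*\operatorname{curl}=0$. The true gradient is $D$, and $D^\perp=(\partial_2,-\partial_1)$.

For $A\in SL_2(\mathbb R)$, the terms $A$-square and $A$-distance refer to the coordinates $y=Ax$. We have $D_y=A^{-T}D$, $D_y^\perp=AD^\perp$ and $\|A^{-1}\|=\|A\|$. We denote by $\varrho_r$ a standard even mollifier of radius $r$ in the coordinates $y$. For a smooth $\varphi$, Taylor's formula gives

$$|A^{-T}\nabla\varphi-D_y\varphi|+|A\operatorname{curl}\varphi-D_y^\perp\varphi|\lesssim\|A\|^3\sup|D_y^2\varphi|, \tag{4}$$

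where the supremum is over the neighbouring pixels. For a lattice function $\psi$ and a mollifier $\varrho$, comparing the mean of $\varrho$ on a pixel with its mean on a side gives

$$|D^\perp(\varrho*\psi)-\varrho*\operatorname{curl}\psi|(x)\lesssim\sup|D\varrho|\ \sum|\operatorname{curl}\psi|, \tag{5}$$

where the sum is over the pixels touching $x+\operatorname{supp}\varrho$.

If $\omega$ is oblique, each of $\omega^\perp\cdot\nabla\varphi(x)$ and $\omega\cdot\operatorname{curl}\varphi(x)$ combines three values of $\varphi$, with non-zero coefficients of sum zero. Singling out the coefficient whose sign differs from the other two, we can write each of them as

$$c_0\,(P\varphi-\varphi)(x+x_0),\qquad P\varphi=p\,\varphi(\cdot+a)+q\,\varphi(\cdot+b). \tag{6}$$

Here $c_0\ne0$, $p,q>0$, $p+q=1$, the pair $(a,b)$ is a basis of $\mathbb Z^2$, and $pa+qb$ is orthogonal to $\omega$.

We work in one of two *frames*. The trivial frame is $A_0=I$, $\Lambda=1$. The oblique frame is

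$$A_0=\Lambda\,\omega\otimes\omega+\Lambda^{-1}\omega^\perp\otimes\omega^\perp,\qquad\Lambda\ge1 .$$

A *square of order $m$* is an $A_0$-square of side $\Lambda^32^m$. Its subsquares are always the dyadic ones. We fix positive integers $\ell$ and $n$, put $L=2^\ell$, and assume

$$\eta:=\ell^4/n\le\eta_0,\qquad n\le L,\qquad\log\Lambda\le n^{6/5}, \tag{7}$$

where $\eta_0$ is a small constant. Then $n$ and $L$ are large, and any fixed power of $L$ is negligible compared with $\exp(cn^{1/3})$.

In the rest of this section, $Q$ is a square of order $m\in[n,2n]$, and

$$\mathcal G=\{A\in SL_2(\mathbb R):\|AA_0^{-1}\|\le L\},\qquad M=(\Lambda L)^3,\qquad R=\Lambda^32^m/L^2 .$$

Thus $\|A\|^3\le M\le2^{-0.9n}R$ for $A\in\mathcal G$. We fix a net of $L^{O(1)}$ elements of $\mathcal G$ such that every $A\in\mathcal G$ satisfies $\|A\tilde A^{-1}-I\|\le1/100$ for some $\tilde A$ in the net.

For $k\in[-\pi,\pi]^2$, let $d(k)=(e^{ik_1}-1,e^{ik_2}-1)$ be the symbol of $\nabla$.

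**Proposition 1** *We have $|A_0^{-T}k|\lesssim|A_0^{-T}d(k)|$. For $A\in\mathcal G$ and $\rho>0$, the function $\Theta=|A^{-T}d|$ satisfies*

$$\int\min(\Theta^{-2},\rho^2)\,dk\lesssim\log(2+\rho L^3/\Lambda^3). \tag{8}$$

*Moreover, if $\sum_Qv^2\le1$, then $v=\nabla^*Y$ on $Q$ for a field $Y$ such that $|AY|\lesssim\sqrt n$.*

*Proof.* In the oblique frame, (6) shows that $|\omega^\perp\cdot d|$ is a constant times $|1-pe^{ik\cdot a}-qe^{ik\cdot b}|$. The real part of the latter expression is $\gtrsim|k|^2$. Since $\omega^\perp\cdot d=i\,\omega^\perp\cdot k+O(|k|^2)$, we obtain

$$|\omega^\perp\cdot d(k)|\gtrsim|\omega^\perp\cdot k|+|k|^2 .$$

This gives the first statement, and shows that $\{\Theta\le t\}$ has area $\lesssim(Lt/\Lambda)^{3/2}$. Both facts are immediate in the trivial frame.

This area is also $\lesssim t^2$. Indeed, the map $k\mapsto\operatorname{Re}(e^{i\theta}d(k))$ is at most four-to-one and sends $\{\Theta\le t\}$ into an ellipse of area $\pi t^2$. Its Jacobian is $|\sin(k_1+\theta)\sin(k_2+\theta)|$, and for each $k$ this is at least $1/4$ for one of $\theta=0,\pi/3,2\pi/3$. Summing the two area bounds over dyadic values of $t$ proves (8).

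Finally, let $\varphi$ be supported in $Q$, with $\sum|A^{-T}\nabla\varphi|=1$. Then $|\hat\varphi|\le1/\Theta$ and $|\hat\varphi|^2\le\#Q\,\|\varphi\|_2^2$, so

$$\|\varphi\|_2^2\lesssim\int_{\Theta\ge t}\Theta^{-2}+t^2\,\#Q\,\|\varphi\|_2^2 .$$

Taking $t=c/\sqrt{\#Q}$ and using (8), we get $\|\varphi\|_2\lesssim\sqrt n$. The last statement follows from the Hahn–Banach theorem. □

From now on, we write $\xi(x)=W(\text{pixel }x)$ for $x\in Q$, where $W$ is a white noise on $\mathbb R^2$. Note that $W$ is also a white noise in the coordinates $y$.

### 3.2 A field which is small outside a sparse set

**Proposition 2** *Fix $\gamma\in(0,1/2)$, let $n'=\lfloor\gamma n/4\rfloor$, and let $\eta_0$ be small depending on $\gamma$. With probability at least $1-e^{-cn^{1/3}}$, the following holds for every $A\in\mathcal G$. There are a field $Y$ with $\nabla^*Y=\xi$ on $Q$, and a union $B_0$ of subsquares of order $2n'$, such that*

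$$\#B_0\le e^{-cn^{1/3}}\#Q,\qquad|AY|\le C_0n^{3/4}\ \text{ on }Q,\qquad|AY|\le C_0(\gamma n)^{3/4}\ \text{ on }Q\setminus B_0 .$$

*The constant $C_0$ does not depend on $\gamma$.*

*Proof.* By a union bound over the net, it is enough to treat one matrix $A$. Take an $A$-square of side $M2^{m+2}$ with the same centre as $Q$. Divide it into *medium cells* of side $M2^{\lceil\gamma n\rceil}$, and these into *small cells* of side $M$. Let $W_1$ and $W_0$ be the averages of $W$ on the corresponding grids.

A *flow* on an array of cells assigns a number to each oriented side. Its divergence at a cell is the total outflow. By affine interpolation in each cell, a flow with divergence $X=W(\text{cell})/\text{side}$ yields a vector field in the coordinates $y$. This field has the same size as the flow, and its divergence is the cell average of $W$.

On a $b\times b$ array, there is a flow with divergence $X-\bar X$, vanishing on the boundary and bounded by $C(\log b)^{3/4}$, except with probability $2\exp(-(\log b)^{3/2})$. To see this, apply the max-flow min-cut theorem and (3). Use the whole array in (3) to bound $b|\bar X|$, together with $\#S\le b\,\#\partial S$. Use also the fact that, when $\#S\le b^2/2$, a fixed proportion of $\partial S$ is interior to the array.

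We apply this inside each medium cell. Since $(\gamma n)^{3/2}\gg n$, it succeeds in all of them with probability at least $1-e^{-n}$. We obtain a field of size $\lesssim(\gamma n)^{3/4}$ with divergence $W_0-W_1$.

Next, consider the array of all medium cells, for which $\log b\asymp n$. Let $F$ be the flow just described. Let $F'$ be the periodic gradient flow with the same divergence. Its values are Gaussian, with variance $\lesssim b^{-2}\sum_{k\ne0}|d(k)|^{-2}\lesssim n$. The difference $F'-F$ is the curl of a function $\varphi$ on the corners of the cells.

We modify $\varphi$ by Lipschitz truncation [18]. Let $\Omega$ be the set of corners where the discrete maximal function of $|F'|1_{|F'|>n^{2/3}}$ exceeds $n^{2/3}$. The weak $L^1$ inequality gives $\mathbb E\#\Omega\lesssim b^2e^{-cn^{1/3}}$. Outside $\Omega$, the maximal function of $|\nabla\varphi|$ is $\lesssim n^{3/4}$, so $\varphi$ is $Cn^{3/4}$-Lipschitz there. Let $\tilde\varphi$ be an extension with the same Lipschitz constant.

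The flow $F+\operatorname{curl}\tilde\varphi$ is $\lesssim n^{3/4}$ everywhere. On the cells with no corner in $\Omega$, it equals $F'$ and is $\lesssim n^{2/3}$. We add a linear flow with divergence $\bar X$, whose size $b|\bar X|$ is at most $n^{2/3}$ with probability at least $1-e^{-n}$.

Adding the fields and returning to the coordinates $x$, we get a field $V$ with divergence $W_0$. It satisfies $|AV|\lesssim n^{3/4}$, and $|AV|\lesssim(\gamma n)^{3/4}$ outside the medium cells touching $\Omega$. Let $B_0$ be the union of the subsquares of order $2n'$ within $A$-distance $3M$ of these cells. These subsquares are smaller than the medium cells, so Markov's inequality gives the bound on $\#B_0$.

It remains to return to the lattice. Let $-Y'(x)$ consist of the fluxes of $\varrho_M*V$ through the right and upper sides of the pixel $x$. Then $\nabla^*Y'$ is the pixel average of $\varrho_M*W_0$. Since $\|A\|^3\le M$, the quantity $|AY'(x)|$ is bounded by a constant times the supremum of $|AV|$ within $A$-distance $3M$ of $x$.

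Consider the remainder $\xi'=\xi-\nabla^*Y'$, defined on all of $\mathbb Z^2$ in terms of $W$. If $\Pi$ denotes averaging on small cells, then $\sum\xi'\varphi=W(\varphi-\Pi(\varrho_M*\varphi))$ for every finitely supported $\varphi$. Therefore

$$\operatorname{Var}\Big(\sum\xi'\varphi\Big)\lesssim\sup_{h\in\mathbb Z^2,\ |Ah|\le5M}\|\varphi(\cdot+h)-\varphi\|_2^2\lesssim\int\min(1,M^2L^4\Theta^2)\,|\hat\varphi|^2,$$

because $|A^{-T}k|\lesssim L^2\Theta(k)$ by Proposition 1. Let $G$ be the kernel with symbol

$$\hat G=A^{-1}A^{-T}d/\Theta^2. \tag{9}$$

It satisfies $\nabla^*G=\delta_0$ and $|A\hat G|=1/\Theta$. By the variance bound and (8), the field $Y''=G*\xi'$ is defined by continuity in mean square, and $AY''(x)$ is Gaussian with variance $\lesssim\ell$. With probability at least $1-e^{-n}$, we thus have

$$\max_Q|AY''|\lesssim\sqrt{\ell\,(n+\log\Lambda)}\lesssim n^{1/8+3/5}=o(n^{3/4}).$$

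We take $Y=Y'+Y''$. □

### 3.3 A one-sided lower bound

The curve in the next proof is a variant of the constructions in [14,16].

**Proposition 3** *With probability at least $1-e^{-n}$, the following holds for all $A\in\mathcal G$ and $s>0$. Suppose that a field $w$ has mean zero on $Q$, that $\nabla^*w=\xi-v$ on $Q$ with $\sum_Qv^2\le1$, and that both coordinates of $Aw$ are at most $s$ on $Q$. Then $s\gtrsim n^{3/4}$.*

*Proof.* Let $A$ belong to the net, and tile the plane with $A$-squares of side $6R$. The $O(L^4)$ tiles contained in $Q$ cover at least half of $Q$. We construct a test function in each of them. Let $(t,h)$ be orthonormal coordinates in the $y$ plane, centred in the tile, with $h$ in the direction $(1,1)$.

Put $J=\lfloor n/12\rfloor$ and $\theta=1/(8\sqrt J)$. We define functions $\Gamma_0=0,\Gamma_1,\dots,\Gamma_J$ supported in $[-R/2,R/2]$. At step $j$, divide this interval into $4^j$ equal intervals $I$, on each of which $\Gamma_j$ is affine. If $|\Gamma_j'|>1/2$ on $I$, leave it unchanged. Otherwise, let

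$$S_I=\{(t,h):\ t\text{ in the middle half of }I,\ |h-\Gamma_j(t)|\le\theta|I|/8\}.$$

Consider the trapezoid function which equals $\theta|I|/3$ on the middle half of $I$ and vanishes at its ends. Subtract it from $\Gamma_j$ if $W(S_I)>0$, and add it otherwise.

Above $I$, all later curves and all later sets $S_{I'}$ stay within $\theta|I|/9$ of $\Gamma_{j+1}$. They therefore avoid $S_I$. Hence, given the previous steps, the variables $W(S_I)$ are independent centred Gaussians of variance $\theta|I|^2/8$.

For fixed $t$, the slope $\Gamma_j'(t)$ is then a martingale with increments at most $4\theta/3$. Its modulus exceeds $1/2$ with probability at most $1/9$, and never exceeds $3/4$. Each modification increases the noise mass of $\{h>\Gamma_j(t)\}$ by $|W(S_I)|/2$ in conditional mean. The expected total gain is thus $\gtrsim J\sqrt\theta\,R\gtrsim n^{3/4}R$.

Let $\chi$ be a smooth cutoff equal to $1$ on the disc of radius $R$ and supported in the disc of radius $2R$. Put $\rho=2^{-n/3}R$ and, for each of the at most $2^{4^J}$ possible curves $\Gamma$, let

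$$\varphi_\Gamma=\varrho_\rho*(\chi1_{h>\Gamma(t)}).$$

The difference $\sum\xi\varphi_\Gamma-W(\chi1_{h>\Gamma(t)})$ has variance $\lesssim R\rho$. The expected maximum of its modulus is therefore $\lesssim\sqrt{R\rho\,4^J}\le R$. It follows that $\mathbb E\max_\Gamma\sum\xi\varphi_\Gamma\gtrsim n^{3/4}R$. Each sum has variance $\lesssim R^2$. By Gaussian concentration, the maximum is $\gtrsim n^{3/4}R$ except with probability $e^{-cn^{3/2}}$. We assume that this holds for all the tiles and all the matrices in the net.

Up to an error $O(1/R)$, the vector $D_y\varphi_\Gamma$ lies in the cone of half-angle $\arctan(3/4)$ around $(1,1)$. By (4), the same is true of $A^{-T}\nabla\varphi_\Gamma$, since $M/\rho^2\le1/R$. This cone is interior to the positive quadrant. Hence both coordinates of $A^{-T}\nabla\varphi_\Gamma$ are at least $-C/R$, and this remains true for every $A\in\mathcal G$ close to the given element of the net.

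Now $\tilde w=(s,s)-Aw$ has non-negative coordinates and mean $(s,s)$ on $Q$. On some tile, the sum of $|\tilde w|$ is therefore $\lesssim sR^2$. For the best test function $\varphi$ of this tile,

$$c\,n^{3/4}R-CR\le\sum(\xi-v)\varphi=-\sum\tilde w\cdot A^{-T}\nabla\varphi\lesssim sR .$$

This proves the proposition. □

## 4 The total variation

Let $K$ be the unit ball of the norm dual to $g$. With $v=u-f$, the solution to $(P_\lambda)$ is characterized by the existence of a field $z$ such that

$$z\in\lambda K,\qquad\nabla^*z=\xi-v, \tag{10}$$

$$z\cdot\nabla u=\lambda\,g(\nabla u). \tag{11}$$

The solution to $(P)$ for $u_0=\xi$ satisfies the same relations, with $v=u$ and a random multiplier $\lambda\ge0$.

### 4.1 Concentration of the variation in a square

We treat two cases at once.

**(a)** The norm $g$ is arbitrary, the frame is trivial and $\lambda$ may be random. We are given a number $\bar\lambda\ge2$, and $L$ is the least power of $2$ above $\bar\lambda^3$. We put $\lambda'=\lambda+1/\bar\lambda$ and $z_0=0$.

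**(b)** The norm $g$ is Euclidean, $\lambda=N^\beta$ with $N$ large, and the frame is oblique with $\Lambda=\lambda^{1/3}$. Here $L$ is the least power of $2$ above $(\log N)^3$, and $n\le\log N$. We put $\lambda'=\lambda+1/\Lambda$ and $z_0=\lambda\omega$.

A square $Q_0$ is *calm* if $\sum_{Q_0}v^2\le1$ and one more condition holds. In case (a), we require $\lambda\le\bar\lambda$. In case (b), we require the mean of $\lambda-z\cdot\omega$ on $Q_0$ to be at most $(\log N)^3/\Lambda$. We also write

$$\mathcal E=(1+|z-z_0|/\Lambda)\,|\nabla u| .$$

**Proposition 4** *There are constants $\gamma,\eta_0,C$ such that the following holds under (7). Let $Q_0$ be a square of order $2n$ on which the $\xi(x)$ are independent and (10) holds. There is a random union $B$ of subsquares of order $2\lfloor\gamma n/4\rfloor$ such that*

$$\mathbb E\#B\le C\big(\eta+\mathbb P(Q_0\text{ is not calm})\big)\,\#Q_0,$$

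*and such that every $u$ satisfying (11) on $Q_0$ obeys*

$$\sum_{Q_0}|\nabla u|\le C\sum_B|\nabla u|+L^{-1}\sum_{Q_0}\mathcal E. \tag{12}$$

In case (a), we have $\mathcal E\lesssim\bar\lambda|\nabla u|$ on calm squares, so the last term can be absorbed in the left-hand side.

*Proof.* If $Q_0$ is not calm, we take $B=Q_0$. Assume that it is calm.

*Step 1: choice of a scale.* The body $\lambda'K$ carries a self-concordant barrier $\Phi$ (see [19] and [20, Chapter 4]). It satisfies

$$\Phi(\zeta')\ge\Phi(\zeta)+D\Phi(\zeta)\cdot(\zeta'-\zeta)+\upsilon(\|\zeta'-\zeta\|_\zeta),\qquad\upsilon(t)=t-\log(1+t), \tag{13}$$

where $\|\cdot\|_\zeta$ is a norm whose unit ball lies in $\lambda'K-\zeta$. In case (a), we take an even barrier with bounded parameter. It satisfies $0\le\Phi-\Phi(0)\lesssim\log(\lambda'/(\lambda'-\lambda))$ on $\lambda K$. In case (b), we take $\Phi(\zeta)=-\log(\lambda'^2-|\zeta|^2)$. In both cases, the maximum of $\Phi$ on $\lambda K$ exceeds its value at the mean of $z$ on $Q_0$ by $O(\ell)$.

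Let $z^{(m)}$ be obtained by averaging $z$ on the subsquares of order $m$. The mean of $\Phi(z^{(m)})$ increases as $m$ decreases. By the pigeonhole principle, there is $m\in[n,2n]$ such that, with $\hat z=z^{(m-4\ell)}$,

$$\operatorname{mean}_{Q_0}\big(\Phi(\hat z)-\Phi(z^{(m)})\big)\lesssim\ell^2/n. \tag{14}$$

For a subsquare $Q$ of order $m$, let $\zeta$ be the mean of $z$ on $Q$, and put $\Delta(Q)=\operatorname{mean}_Q\Phi(\hat z)-\Phi(\zeta)\ge0$.

We put $Q$ into $B$ if the event of Proposition 2 or of Proposition 3 fails for $Q$. In case (b), we also do so if $\lambda-\zeta\cdot\omega>(\log N)^5/\Lambda$. Summing over the possible values of $m$, the first kind has expected proportion $\lesssim ne^{-cn^{1/3}}$. By Markov's inequality, the second has proportion at most $(\log N)^{-2}$. Both are $\lesssim\eta$. Fix one of the remaining squares $Q$.

*Step 2: coordinates adapted to $\zeta$.* Choose two elements of the polar set of $\lambda'K-\zeta$ whose determinant is maximal, and let $T$ be the matrix with these rows. Every element of the polar set is a combination of the two rows with coefficients in $[-1,1]$. Hence

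$$\{h:|Th|_1\le1\}\subset\lambda'K-\zeta\subset\{h:(Th)_1\le1,\ (Th)_2\le1\}. \tag{15}$$

In particular, $|T\cdot|$ is comparable to the gauge of $(\lambda'K-\zeta)\cap(\zeta-\lambda'K)$, and $|Th|_\infty\le\|h\|_\zeta$. Write $T=A/s$ with $A\in SL_2(\mathbb R)$ and $s>0$, and set

$$\|h\|_*=|T^{-T}h|,\qquad\mu=s/\|A\| .$$

Thus $\|h\|_*\ge\mu|h|$.

In case (a), we have $\mu\gtrsim1/\bar\lambda$ and $s\|A\|\lesssim\bar\lambda$, so $\|A\|\lesssim\bar\lambda$. In case (b), put $\nu=\zeta/|\zeta|$ and $t=\lambda'-|\zeta|$. The intersection above is a lens, and

$$|Th|\asymp\frac{|h\cdot\nu|}{t}+\frac{|h\cdot\nu^\perp|}{\sqrt{\lambda t}},\qquad\mu\asymp t,\qquad s^2\asymp(\Lambda t)^{3/2},\qquad\lambda\asymp s\|A\|^3. \tag{16}$$

Here $1\le\Lambda t\lesssim(\log N)^5$ and $|\nu-\omega|\lesssim\Lambda^{-2}(\log N)^{5/2}$, which gives $\|AA_0^{-1}\|\lesssim(\log N)^{5/2}$.

In both cases $\|AA_0^{-1}\|=o(L)$. Proposition 3, applied to $z-\zeta$, yields $s\gtrsim n^{3/4}$. It follows that $\mu\gg\lambda'-\lambda$. Indeed, $\mu\gtrsim s^2/\bar\lambda$ in case (a), and $\mu\gtrsim n/\Lambda$ in case (b). The first inclusion in (15) then gives

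$$\lambda g(h)-\zeta\cdot h\ge\tfrac12\|h\|_*\qquad\text{for all }h. \tag{17}$$

*Step 3: removing the noise.* For $\kappa\in(0,1)$, let $A'$ be obtained from $A$ by multiplying its larger singular value by $\kappa$ and dividing the smaller one by $\kappa$. Then

$$|Ah|\le|A'h|/\kappa,\qquad s|A'^{-T}h|\le\kappa\|h\|_*+\mu|h|/\kappa ,$$

and $A'\in\mathcal G$ when $\kappa$ is a constant. Propositions 1 and 2 provide $B_0$ and a field $Y$ with $\nabla^*Y=\xi-v$ on $Q$. We have $|A'Y|\le C_1s$ on $Q$ and $|A'Y|\le C_1\gamma^{3/4}s$ outside $B_0$, where $C_1\ge1$ depends on neither $\gamma$ nor $\kappa$.

We now fix $\kappa=1/(100C_1)$, and $\gamma$ such that $C_1\gamma^{3/4}\le\kappa/100$. Then

$$|TY|\le\tfrac1{100}+C1_{B_0},\qquad|Y\cdot h|\le\tfrac1{100}\|h\|_*+C\mu|h|\,1_{B_0}. \tag{18}$$

The field $w=z-\zeta-Y$ is divergence free on $Q$, so $w=\operatorname{curl}\psi$ there. By (15) and (18), both coordinates of $Tw$ are bounded above by a constant.

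*Step 4: the stream function.* Tile the plane with $A$-squares of side $R$. Call a tile *good* if the concentric $A$-square of side $C_2R$ lies in $Q$ and the mean of $|T(\hat z-\zeta)|+1_{B_0}$ on it is at most $c_2$. The constant $C_2$ is large, and $c_2$ is small depending on $C_2$.

By (15), we have $|T(z-\zeta)|\le4-(T(z-\zeta))_1-(T(z-\zeta))_2$. So the mean of $|T(z-\zeta)|$ on a subsquare of order $m-4\ell$ is at most $4+2|T(\hat z-\zeta)|$. These subsquares have $A$-diameter $\lesssim R/L$. Near a good tile, replacing $z$ by $\hat z$ therefore changes $T(\varrho_R*z)$ by $O(1/L)$. On the concentric square of side $C_2R/2$, we obtain

$$\operatorname{mean}|Tw|\lesssim1,\qquad|T(\varrho_R*w)|\le\tfrac1{20},\qquad|D_y(\varrho_R*\psi)|\lesssim s. \tag{19}$$

The last bound follows from the first two, from (5), and from $\|A\|^3\le R$.

We claim that $\Psi=\psi-\varrho_R*\psi$ satisfies

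$$|\Psi|\lesssim sR\qquad\text{on good tiles.} \tag{20}$$

It suffices to find a sign and a vector $e$, with $|Ae|$ a fixed multiple of $R$, such that, near a good tile,

$$\pm(\psi(x')-\psi(x))\le CsR\qquad\text{whenever }|A(x'-x-e)|\le2R. \tag{21}$$

Indeed, averaging (21) over $x'$ gives one bound on $\psi$ at a point, and averaging over $x$ gives the opposite bound. Both are in terms of $\varrho_R*\psi$ at points shifted by $\pm e$, and (19) then gives (20).

In case (a), let $\varrho$ be a mollifier of Euclidean radius $L^2$. We have $|w|\lesssim\bar\lambda$ and $\|T\|\lesssim\bar\lambda$. By (5), both coordinates of $D_y^\perp(\varrho*\psi)$ are at most $Cs$. Moreover $|\psi-\varrho*\psi|\lesssim\bar\lambda L^2\le sR$. This proves (21), with $Ae=10R(-1,1)$.

In case (b), we use a Hopf–Cole transformation. From $|z|\le\lambda'$, (16) and (18), we get

$$\nu\cdot w+c|w|^2/\lambda\le Ct,\qquad|w|\lesssim\lambda .$$

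The direction $\nu$ is uniformly oblique. Write $\nu\cdot\operatorname{curl}\psi$ as in (6), and let $\phi=c'\operatorname{sign}(c_0)\,\psi/\lambda$ with $c'$ small. The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, gives

$$Pe^\phi\le(1+Ct/\lambda)\,e^\phi .$$

Take $e$ to be a positive multiple of $pa+qb$, with $|Ae|/R$ a large constant. For $x,x'$ as in (21), write $x'-x=ia+(j-i)b$. By (16),

$$j\asymp R\|A\|,\qquad|i-pj|\lesssim R/\|A\| .$$

The random walk with transition operator $P$ goes from $x$ to $x'$ in $j$ steps with probability at least $(j+1)^{-1}\exp(-C(i-pj)^2/j)$. Given this event, it stays within $O(\sqrt j)$ of the segment $[x,x']$ with probability at least $1/2$. It then stays inside $Q$, since $\|A\|\sqrt j\ll R$. Iterating the inequality for $e^\phi$, we find

$$\lambda\big(\phi(x')-\phi(x)\big)\le C\Big(jt+\lambda\frac{(i-pj)^2}{j}+\lambda\log j\Big)\lesssim sR,$$

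by (16). This proves (21), and hence (20).

*Step 5: summation by parts.* Let $\delta(x)$ be the $A$-distance from $x$ to the tiles which are not good. For a small constant $\kappa'$, set

$$\chi=\varrho_{R/2}*\min\Big(1,\ L^{-5}\big(e^{\kappa'(\delta-R)_+/R}-1\big)\Big).$$

This function is supported well inside the union of the good tiles, and equals $1$ where $\delta\ge C\ell R/\kappa'$. Its derivatives satisfy $|D_y^j\chi|\lesssim\kappa'R^{-j}(\chi+L^{-5})$ for $j=1,2$. By (4), $|A\operatorname{curl}\chi|\lesssim\kappa'(\chi+L^{-5})/R$.

We use the identity $\sum\operatorname{curl}(\chi\Psi)\cdot\nabla u=0$, together with

$$\operatorname{curl}(\chi\Psi)=\chi\,(w-\varrho_R*w)+\Psi\operatorname{curl}\chi+O\big(|\operatorname{curl}\chi|\,|w-\varrho_R*w|\big).$$

By (20), the second term contributes at most $C\kappa'\sum_Q(\chi+L^{-5})\|\nabla u\|_*$. We also have

$$\|\nabla u\|_*\le\mu L^2\Lambda\,|A_0^{-T}\nabla u|\lesssim\mu L^2\mathcal E .$$

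In case (b), the last inequality holds because $z=\lambda\nabla u/|\nabla u|$ wherever $\nabla u\neq0$.

For the third term, note that $|\operatorname{curl}\chi|\lesssim L\Lambda/R$, that $|w-\varrho_R*w|\lesssim|z-z_0|+L\Lambda$ on good tiles, and that $\mu\ge1/(L\Lambda)$. Its contribution is therefore $\lesssim\mu(M/R)\sum_Q\mathcal E$.

Combining these bounds with (11), (17), (18) and (19), we obtain

$$\tfrac12\sum\chi\|\nabla u\|_*\le\sum\chi\,(w+Y)\cdot\nabla u\le\big(\tfrac1{20}+\tfrac1{100}+C\kappa'\big)\sum\chi\|\nabla u\|_*+C\mu\sum_{B_0}|\nabla u|+C\mu L^{-3}\sum_Q\mathcal E .$$

We fix $\kappa'$ small enough to absorb the first term on the right. Since $\|\nabla u\|_*\ge\mu|\nabla u|$, we conclude that

$$\sum\chi|\nabla u|\le C\sum_{B_0}|\nabla u|+L^{-1}\sum_Q\mathcal E .$$

We add to $B$ the set $B_0$ and the subsquares of $Q$ of order $2n'$ which meet $\{\chi<1\}$. Summing over $Q$ gives (12).

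It remains to count these pixels. By (13) and Jensen's inequality, the tiles which fail the condition on the mean cover a proportion $\lesssim\Delta(Q)+e^{-cn^{1/3}}$ of $Q$. Enlarging them by $O(\ell R)$ multiplies this by $O(\ell^2)$. The layer near the boundary of $Q$ has proportion $\lesssim\ell/L$. By (14) and (7), the total proportion in $Q_0$ is $\lesssim\eta$. □

### 4.2 The estimate for an arbitrary norm

We first bound $v$, by an argument close to the risk bounds of [9]. For every $\lambda_0\ge2$, we can write

$$\xi=\nabla^*Y+r,\qquad Y\in\lambda_0K,\qquad\mathbb E\|r\|_2^2\lesssim N^2e^{-c\lambda_0}+1. \tag{22}$$

Indeed, put the frequencies $|k|\le e^{-\lambda_0}$ into $r$. The rest of $\xi$ is $\nabla^*$ of a Gaussian gradient field with variance $\lesssim\lambda_0$. Replace this field by $0$ wherever it leaves $\lambda_0K$, which happens at a given pixel with probability $\lesssim e^{-c\lambda_0}$.

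*Proof of (1) in Theorem 1.* We may assume that $H\ge C(\log\lambda)^4$, since otherwise there is nothing to prove. Take $\lambda_0=\bar\lambda=\lambda$. By (10) and (11),

$$\|v\|_2^2=\langle r,v\rangle+\sum(Y-z)\cdot(\nabla u-\nabla f)\le\|r\|_2\|v\|_2+2\lambda\,TV(f).$$

Hence

$$\mathbb E\|v\|_2^2\lesssim N^2e^{-cH}. \tag{23}$$

Let $n_1=\lfloor c_1H\rfloor$ with $c_1$ small, and $n_{j+1}=\lfloor\gamma n_j/4\rfloor$. Pave the grid with squares of order $2n_1$, leaving a remainder of proportion $\lesssim2^{2n_1}/N$. For $j=1,\dots,k$, apply Proposition 4 to all their subsquares of order $2n_j$, and let $B_j$ be the union of the resulting sets.

By (23), the expected proportion of subsquares which are not calm is $\lesssim2^{4n_1}e^{-cH}\lesssim1/H$. Therefore $\mathbb E\#B_j\lesssim N^2\ell^4/n_j$.

The set $B_1\cup\dots\cup B_{j-1}$ is a union of squares of order $2n_j$. By (12), the set $B_j$ thus captures a fixed proportion $c$ of the variation which the previous sets left in the paved region. After $k$ steps, the variation outside these sets and the remainder is $\lesssim(1-c)^kTV(u)$.

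We take $k\asymp\log(2/\varepsilon)$. Either (1) is trivial, or $n_k\gtrsim\varepsilon^CH$ and (7) holds at every step. In the latter case, summing the bounds on $\mathbb E\#B_j$ proves (1). □

*Proof of (1) in Theorem 2.* Let $u_0=\xi$, and use (22) with $\lambda_0=CH$. Let $u^\circ$ and $r^\circ$ denote $u$ and $r$ minus their common mean. Since $\lambda\,TV(u)=\lambda\tau$,

$$\|u^\circ\|_2^2+\lambda\tau=\langle\xi,u^\circ\rangle\le\lambda_0\tau+\|r^\circ\|_2\|u^\circ\|_2 .$$

This gives $\|u\|_2^2\le2\lambda_0\tau+\|r\|_2^2$, and hence (23). It also gives $\lambda\le\lambda_0+\|r^\circ\|_2^2/\tau$.

If $\tau\ge N$, Markov's inequality shows that $\mathbb P(\|r^\circ\|_2^2>\tau)\lesssim e^{-H}$. If $\tau<N$, then $H=\log N$, and $r^\circ=0$ except with probability $O(1/N)$. So $\lambda\le\bar\lambda:=\lambda_0+2$ except with probability $O(e^{-H})$, and the previous proof applies.

A uniform datum in the ball can be written $\rho\xi$, where the random number $\rho$ lies in $[1/2,2]$ except with probability $O(e^{-cN^2})$. The solution is $\rho$ times the solution for $\xi$ and $\tau/\rho$. The bounds above hold simultaneously for all radii in $[\tau/2,2\tau]$, so the proof is unchanged. □

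### 4.3 From the rank to exactly flat pixels

*Proof of (2) in Theorems 1 and 2.* Let $g$ be the $l^1$ norm, and let $\mathcal R(u)$ be the number of maximal connected regions on which $u$ is constant. For a non-constant $u$, the rank of [1] is $N^2-\mathcal R(u)+1$.

For almost every datum, the divergence of the solution map is $\mathcal R(u)$ for $(P_\lambda)$ and at least $\mathcal R(u)-1$ for $(P)$. This is the degrees of freedom formula of [21], which rests on the fact that the projection onto a polyhedron is, near almost every point, the projection onto the affine hull of a face. Gaussian integration by parts and (23) give

$$\mathbb E\,\mathcal R(u)\le1+\mathbb E\langle\xi,v\rangle\lesssim N^2e^{-cH}.$$

For a uniform datum in the ball, the divergence theorem bounds the mean divergence by $N$ times the mean of $\|u\|_2$ over data on the sphere. This gives the same estimate.

Call a unit square of the grid a *junction* if $u$ takes at least three values on its corners. There are at most $2\mathcal R(u)$ junctions. To see this, let $j(F)$ be the number of sides of the unit square $F$ on which $u$ is not constant. It is never $1$, and it is at least $3$ at a junction. If $u$ is constant on $E_0$ edges and on $F_0$ unit squares, then

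$$\sum_F(j(F)-2)_+=2(N^2-E_0+F_0).$$

The bracket on the right is the Euler characteristic of a subcomplex of the torus with $\mathcal R(u)$ components. It is therefore at most $\mathcal R(u)$.

Consequently, if $c_1$ is small, the expected proportion of squares $Q_0$ of order $2n_1$ which touch a junction is $\lesssim1/H$. On any other square, the coordinatewise sign of $\nabla u$ has zero circulation around each unit square. It is thus the gradient of a function $u'$, and $u'$ satisfies (11) with the same field $z$. We apply Proposition 4 to $u'$. Since $|\nabla u'|\in\{0,1,\sqrt2\}$,

$$\#\{x\in Q_0:\nabla u(x)\ne0\}\le\sum_{Q_0}|\nabla u'|\lesssim\#B .$$

Summing over the squares $Q_0$ proves (2). □

### 4.4 The ramp

*Proof of Theorem 3.* We use the oblique frame with $\Lambda=\lambda^{1/3}$, and write $\langle\cdot\rangle$ for the mean over the grid.

For $t\ge\Lambda/N$, the number of grid frequencies with $|A_0^{-T}k|\le t$ is $\lesssim(tN)^2$. Let $r$ be the part of $\xi$ with $|A_0^{-T}k|\le\Lambda/N$, and apply the multiplier (9), with $A=A_0$, to the rest. We obtain $\xi=\nabla^*Y+r$ with $\langle Y\rangle=0$. By Proposition 1, $A_0Y(x)$ has variance $\lesssim\log N$. Also $\mathbb E\langle r^2\rangle\lesssim\Lambda^2/N^2\lesssim\alpha/\Lambda$, since $\lambda\le N$. With probability tending to $1$, we therefore have

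$$\max|A_0Y|\lesssim\log N,\qquad\langle r^2\rangle\le\alpha\log N/\Lambda .$$

We work on this event.

Let $X=|\nabla u|-\omega\cdot\nabla u$, so that $\big|\nabla u-|\nabla u|\omega\big|^2=2X|\nabla u|$ and $\langle|\nabla u|\rangle=\alpha+\langle X\rangle$. Testing (10) against $v$ gives

$$\lambda\langle X\rangle+\alpha\langle\lambda-z\cdot\omega\rangle+\langle v^2\rangle=\langle\xi v\rangle=\langle Y\cdot\nabla u\rangle+\langle rv\rangle .$$

Moreover,

$$Y\cdot\nabla u\le C\log N\Big(\frac{|\nabla u|}{\Lambda}+\Lambda\sqrt{X|\nabla u|}\Big)\le\frac\lambda2X+C\,\frac{(\log N)^2}{\Lambda}|\nabla u| .$$

It follows that

$$\lambda\langle X\rangle+\alpha\langle\lambda-z\cdot\omega\rangle+\langle v^2\rangle\lesssim\frac{\alpha(\log N)^2}{\Lambda}. \tag{24}$$

By the Cauchy–Schwarz inequality,

$$\big\langle\big|\nabla u-|\nabla u|\omega\big|\big\rangle\lesssim\frac{\alpha\log N}{\Lambda^2},\qquad\langle\mathcal E\rangle\lesssim\alpha\log N. \tag{25}$$

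Assume first that $\beta<3/5$. Then $\alpha\Lambda^5\asymp N^{5\beta/3-1}$ is a negative power of $N$. We repeat the iteration of Section 4.2 in case (b), with $n_1=\lfloor c_1\log N\rfloor$ and a fixed number $k$ of steps. The conditions (7) hold for large $N$, with $\eta\to0$.

The squares of order $2n_1$ have diameter $\lesssim\Lambda^42^{2n_1}$. By (24), the proportion of subsquares which are not calm is

$$\lesssim2^{4n_1}\alpha\Lambda^5(\log N)^2+1/\log N .$$

For small $c_1$, the diameter is $o(N)$ and this proportion tends to $0$. The iteration thus produces $o(N^2)$ pixels outside which the variation is at most

$$(1-c)^k\,TV(u)+kL^{-1}\sum\mathcal E .$$

The last term is $o(TV(u))$, by (25) and $TV(u)\ge\alpha N^2$. Since $k$ is arbitrary, the first statement follows.

Assume now that $\beta>3/5$. Write $\omega^\perp\cdot\nabla v=\omega^\perp\cdot\nabla u$ as in (6). By (25), $\langle|v-Pv|\rangle\lesssim\alpha\log N/\Lambda^2$. Let $\partial v=v(\cdot+a)-v(\cdot+b)$. Since the binomial law is unimodal, $\partial P^j$ has norm $\lesssim(1+j)^{-1/2}$ on $l^1$. From $v=P^Jv+\sum_{j<J}P^j(v-Pv)$ and (24), we get

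$$\langle|\partial v|\rangle\lesssim\Big(J^{-1/2}\sqrt{\alpha/\Lambda}+J^{1/2}\alpha/\Lambda^2\Big)\log N .$$

For $J=\lceil\sqrt{\lambda/\alpha}\,\rceil$, the right-hand side is $\lesssim\alpha\,(\alpha\Lambda^5)^{-1/4}\log N=o(\alpha)$. Finally, $\nabla v$ is a linear combination of translates of $\partial v$ and $v-Pv$. Hence $\langle|\nabla v|\rangle=o(\alpha)$, which is the second statement. □

### 4.5 Remark

For norms other than $l^1$, the theorems concern the concentration of the variation. They do not assert that the gradient vanishes exactly at most pixels. In particular, the respective sizes of $I_1$ and $I_2$ for a general polygonal norm remain undetermined.

We do not claim that the logarithmic rate in Theorems 1 and 2 is optimal. Theorem 3 leaves aside the critical exponent $\beta=3/5$ and the three directions which are not oblique. For general images, weights $\lambda$ growing like a power of $N$ are not covered.
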